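Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# FINITELY MANY ARCS SUFFICE FOR THE ABSOLUTE MINIMUM OF AN ANALYTIC FUNCTIONAL ON SCALAR FUNCTIONS WITH BOUNDED DERIVATIVE

**Abstract.** We consider Krotov's fixed-endpoint problem with one state variable, real-analytic data, a compact subanalytic control set and uniformly bounded admissible curves. Its infimum is realized by a generalized curve made of finitely many analytic arcs. Each arc is either an ordinary trajectory or a sliding arc that satisfies a local form of Krotov's pointwise minimum condition. No convexity, Legendre or genericity condition is imposed. The statement fails for $C^\infty$ data and for two state variables.

We seek the lower bound of

$$I(u)=\int_a^b F(x,y,p)\,dx \tag{1}$$

over the set $U^p$ of pairs $u=(y,p)$ in which the control $p$ is piecewise continuous and

$$y'=g(x,y,p);\qquad p\in\Omega;\qquad y(a)=a_1,\quad y(b)=b_1. \tag{2}$$

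The state $y$ is scalar. The set $\Omega\subset\mathbb R^m$ is compact and subanalytic, for instance $[-1,1]$, a ball or a finite set. The functions $F,g$ are real analytic near $[a,b]\times\mathbb R\times\Omega$. Put $g_+=\max_\Omega g$ and $g_-=\min_\Omega g$. A Lipschitz curve from $A(a,a_1)$ to $B(b,b_1)$ is *admissible* if $g_-\le y'\le g_+$ almost everywhere. We assume that admissible curves exist and obey a common bound $|y|\le Y$.

Krotov ($^1$) treated $C^1$ data with $\Omega=[-1,1]$ and $g_p>0$. He subtracted a total derivative from the integrand and minimized the remainder $S$ pointwise. His Theorem 1 says that the resulting line with "split" derivative, a sliding regime, gives the absolute minimum provided it can be approximated by curves of $U^p$. His Theorem 2 inserts such a line between two other arcs. The proviso fails when the pointwise minimizer is too steep, and the form of the minimal is then left open. Later duality theory ($^{2,3}$) characterizes the value, and relaxation ($^4$) supplies a minimal with a measurable generalized control. Neither shows that it has finitely many arcs.

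The closest finiteness theorem is that of Sussmann ($^5$), on analytic time-optimal problems in the plane that are affine in one control. With the cost taken as time, it applies to (1), (2) when $F$ and $g$ are affine in $p\in[-1,1]$. It also covers equilibria, which have no counterpart here. Generic control-affine systems are treated in ($^{6,7}$), and related open questions are listed in ($^8$). We prove finiteness for an arbitrary analytic dependence on the control, without Krotov's proviso or any nondegeneracy assumption.

Let

$$H(x,y,\psi)=\max_{p\in\Omega}(\psi g-F),\qquad \bar F(x,y,v)=\sup_\psi\,(\psi v-H). \tag{3}$$

Thus $\bar F$ is the least value of $\int F\,d\mu$ over probability measures $\mu$ on $\Omega$ with $\int g\,d\mu=v$, and measures with two atoms suffice. A *minimal* is an admissible curve minimizing $\bar I=\int\bar F(x,y,y')\,dx$. The minimals form a nonempty compact set in the uniform norm. The maximum of two minimals is a minimal, since

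$$\bar I(\max(y,z))+\bar I(\min(y,z))=\bar I(y)+\bar I(z).$$

Hence the minimal with greatest $\int y\,dx$ lies above all the others. We call it the *upper minimal* and denote it by $\bar y$.

In $F$ and $g$ we replace $y$ by the nearest point of $[-Y-1,Y+1]$. This creates no new admissible curves. Indeed, let $y_0$ be an old one, and suppose that a new one $z$ exceeds $Y+1$. We may assume $z\ge y_0$. Follow $z$ up to time $t$, and then the greater of $y_0$ and the solution of $y'=g_-$ through $(t,z(t))$. These admissible curves vary continuously from $y_0$ to $z$, so one has maximum exactly $Y+1$, which is impossible. The lower side is symmetric.

Let $y_\pm$ be the solutions of $y'=g_\pm$ through $A$ for the modified data, and put

$$L(x,y,v)=\max_{|\psi|\le M}(\psi v-H)=\min_w\{\bar F(x,y,w)+M|v-w|\}. \tag{4}$$

We write $L[y]$ for $L(x,y(x),y'(x))$.

**Lemma 1.** *Let $y_-(b)<b_1<y_+(b)$. Then $\inf_{U^p}I=\min\bar I$. For large $M$, the minimals are exactly the minimizers of $\int L[y]\,dx$ among all Lipschitz curves from $A$ to $B$.*

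**Proof.** Let $y$ be the trajectory from $A$ of a generalized control $\mu_x$, with $y(b)\le b_1$. Mix into $\mu_x$, with weight $\theta$, a control maximizing $g(x,y(x),\cdot)$. The cost changes by $O(\theta)$. By variation of constants, the endpoint rises by at least

$$c\theta\int_a^b(g_+(x,y)-y')\,dx\ge c'\theta\,(y_+(b)-b_1),$$

where $c,c'>0$ do not depend on $\mu$. An endpoint with $y(b)\ge b_1$ can be lowered in the same way.

Let $z$ be a Lipschitz curve from $A$ to $B$. By (4), for some $\mu$,

$$\int L[z]\,dx=\iint F(x,z,p)\,d\mu_x\,dx+M\delta,\qquad \delta=\int\Big|z'-\int g(x,z,p)\,d\mu_x\Big|\,dx.$$

The trajectory of $\mu$ differs from $z$ by $O(\delta)$. If $\delta$ is small, mixing with $\theta=O(\delta)$ brings it to $B$. Hence $\int L[z]\,dx\ge\min\bar I+(M-C)\delta$, with $C$ independent of $z$ and $M$. For the remaining $\delta$ this holds because $F$ is bounded. Since $L\le\bar F$, the second assertion follows for $M>C$.

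Finally, mix the control of a minimal so as to end slightly above $B$, and also slightly below it. Approximate both controls weakly by piecewise constant ones. Switching from one to the other at a suitable time gives an element of $U^p$ whose cost is arbitrarily near $\min\bar I$. ∎

From now on "subanalytic" means globally subanalytic.

**Theorem 1.** *Under the assumptions stated after (2),*

$$\bar I(\bar y)=\inf_{u\in U^p}I(u), \tag{5}$$

*and finitely many points divide $[a,b]$ into open intervals on each of which $\bar y$ is analytic and is of one of two kinds.*

*1) A classical arc. There is an analytic control $p(x)$, with limits at both ends, such that $\bar y'=g(x,\bar y,p)$ and $\bar F(x,\bar y,\bar y')=F(x,\bar y,p)$.*

*2) A sliding arc. The arc is subanalytic, and $(\bar y',\bar F)$ is a convex combination, with positive analytic weights, of the values of $(g,F)$ at two analytic controls $p_1(x),p_2(x)$. Near the arc the function $\Phi=\int_{\bar y(x)}^y\bar F_v(x,t,\bar y'(x))\,dt$ is of class $C^1$. For some $\rho(x)>0$ the function $S=F-\Phi_x-\Phi_yg$ satisfies*

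$$S(x,\bar y(x),p_i(x))=\min\{S(x,y,p):\ |y-\bar y(x)|\le\rho(x),\ p\in\Omega\},\qquad i=1,2. \tag{6}$$

The main step is the following statement.

**Theorem 2.** *Let $L$ be any subanalytic Lipschitz function on $[a,b]\times\mathbb R^2$ that is convex in $v$. Let a Lipschitz curve $\bar y$ minimize $\int L[y]\,dx$ among Lipschitz curves with its ends, and lie above all other such minimizers. Then for every subanalytic $Z\subset\mathbb R^2$ the set $\{x:(x,\bar y(x))\in Z\}$ is a finite union of points and intervals.*

To prove it, we cover the region swept by an oscillating minimizer by finitely many strips. On each strip we subtract a total derivative, as Krotov does, and we find a curve on which it is cheaper to stay. Comparison by fields and exact forms goes back to Weierstrass and Hilbert; see also Miele ($^9$).

"Definable" means definable in $\mathbb R_{\mathrm{an},\exp}$. Subanalytic sets and definable sets both admit analytic cell decomposition and choice functions ($^{10}$). The germs at $0^+$ of subanalytic functions form the field $K$ of convergent Puiseux series. Those of definable functions form an ordered field $\mathcal K$, closed under differentiation. We use two theorems of Lion and Rolin.

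*Preparation* ($^{11}$). Given finitely many subanalytic functions of $(t,y)\in\mathbb R^n\times\mathbb R$ and $\epsilon>0$, there is a finite cell decomposition such that, on each cell, each function has the form $c(t)|y-\theta(t)|^r\,U(t,y)$. Here $c,\theta$ are subanalytic, $r\in\mathbb Q$, and $|U-1|<\epsilon$. (The last bound is obtained by subdividing the range of the unit.)

*Integration* ($^{12}$). The integral in one variable of a bounded subanalytic function, between finite subanalytic limits, is a definable function of the parameters.

We work to the right of one point of $\bar y$, taken as the origin. All statements about germs and strips refer to sufficiently small $x>0$. Let

$$D=\{\gamma\in K:\ \gamma(x)=\bar y(x)\text{ for arbitrarily small }x>0\}.$$

This is a convex subset of $K$, and its elements are $O(x)$. Every other element of $K$ lies strictly above or strictly below $\bar y$.

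A *strip* is the closed region between two curves of $K$ that are $O(x)$. A *potential* on it is a definable function $\Phi$, locally Lipschitz for $x>0$, with $\Phi_y$ bounded. Put

$$R_\Phi[y]=L[y]-\frac{d}{dx}\Phi(x,y(x)).$$

Two curves with the same ends, one of which may be the origin, can be compared by $\int R_\Phi$ instead of $\int L$. A *floor* of $\Phi$ is a germ $\lambda\in\mathcal K$ such that $R_\Phi[y]\ge\lambda$ almost everywhere along Lipschitz curves in the strip. Adding a function of $x$ to $\Phi$ shifts $R_\Phi$ and its floors equally. Potentials on adjacent strips can therefore be glued.

For $\gamma\in K$ with $\gamma=O(x)$ and rational $w\ge1$, consider the field

$$h=h_{\gamma,w}=\gamma'+w\,(y-\gamma)/x,$$

whose *leaves* are the curves $\gamma+cx^w$. Let $P(x,y)$ be the right derivative of $L$ in $v$ at $v=h$. On a strip with a boundary curve $\xi$ put

$$\Phi=\int_{\xi(x)}^yP(x,t)\,dt,\qquad S=L(x,y,h)-Ph-\Phi_x,\qquad E=S_y. \tag{7}$$

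The function $E=\partial_y(L(x,y,h)-Ph)-P_x$ is subanalytic. The field is *regular* on a set if $P$ and $L(x,y,h)$ are analytic there and $E$ has a constant sign ($+$, $-$ or $0$). Convexity then gives

$$R_\Phi[y]\ge S(x,y),\quad\text{with equality on the leaves.} \tag{8}$$

Where $L$ is analytic, $E$ is the value on the leaves of the Euler expression

$$\mathcal E=L_y-L_{vx}-y'L_{vy}-y''L_{vv}.$$

The next lemma will make the subdivision into strips terminate. It is a subanalytic counterpart of the theorem of Grigoriev and Singer ($^{13}$) that the exponents of a series solution of an algebraic differential equation have no finite limit.

**Lemma 2.** *Let $\gamma_n=\gamma_{n-1}+z_nx^{\alpha_n}\in K$, where $z_n\ne0$ and the rationals $\alpha_n$ increase strictly to a finite limit $\alpha_*$. Fix $k\ge0$ and put*

$$J_n=\{u\in K^{k+1}:\ u_j-\gamma_n^{(j)}=O(x^{\alpha_n-j}),\ 0\le j\le k\}.$$

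*For every subanalytic $\varphi(x,u_0,\dots,u_k)$ there is an $n$ such that $\varphi(x,u(x))$ has the same sign and the same order in $x$ for all $u\in J_n$. In particular, for large $n$ the set $J_n$ lies in a single, necessarily open, cell of any given decomposition.*

**Proof.** We use induction on $k$, starting from functions of $x$ alone. By preparation it suffices to treat $\Theta=u_k-\theta(x,u_0,\dots,u_{k-1})$, since this covers both the cell walls and the prepared factors.

By induction, for some $n$ the function $\Theta$ is analytic along $J_n$, and its first and second partial derivatives $\Theta_j,\Theta_{ji}$ in $u$ have constant orders there. Let $r_j$ be the order of $\Theta_j$, infinite if $\Theta_j=0$. Increasing $u_i$ by $x^{\alpha_n-i}$ and using the mean value theorem gives $\Theta_{ji}=O(x^{r_j-\alpha_n+i})$. Hence $\Theta_j$ varies by $O(x^{r_j+\alpha_{n+1}-\alpha_n})$ on $J_{n+1}$.

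Put $r=\min(r_j-j)$, which is finite because $\Theta_k=1$. For some $\delta>0$ and constants $c_j$, not all zero,

$$\Theta_j=c_jx^{r+j}+O(x^{r+j+\delta})\quad\text{on }J_{n+1}.$$

Let $\chi(t)=\sum c_j\,t(t-1)\cdots(t-j+1)$. Choose $m>n$ so that $\alpha_m+\delta>\alpha_*$ and $\chi(\alpha_i)\ne0$ for all $i>m$. Evaluating on jets, we have for $l>m$

$$\Theta(\gamma_l)=\Theta(\gamma_m)+\sum_{i=m+1}^l z_i\chi(\alpha_i)x^{r+\alpha_i}+o(x^{r+\alpha_*}).$$

The Puiseux series $\Theta(\gamma_m)$ has finitely many exponents below $r+\alpha_*$, so it lacks some exponent $r+\alpha_i$ with $i>m$. Then $\Theta(\gamma_{i+1})$ has order at most $r+\alpha_i$, while $\Theta$ varies on $J_{i+1}$ only by $O(x^{r+\alpha_{i+1}})$. ∎

Fix an integer $N\ge1$. Consider a strip $\xi\le y\le\eta$ lying above some element of $D$. Call $\xi$ its inner and $\eta$ its outer boundary. We distinguish three kinds of strip.

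* It is *idle* if $\xi\notin D$.
* It is *guarded* if it has a potential $\Phi$ with a floor $\lambda$ and contains a curve $\ell\in D$ with the following property. On the part between $\xi$ and $\ell$ there is a potential $\Psi$, equal to $\Phi$ on $\xi$, for which $R_\Psi[\ell]$ is a floor and $R_\Psi[\ell]\le\lambda+O(x^N)$. The case $\ell=\xi$ is allowed.
* It is a *slope* if it carries a field, regular in its interior, for which $S$ strictly decreases outwards and has finite boundary values. The leaves through interior points must remain interior as $x\downarrow0$, and none of them may belong to $D$.

A strip is *good* if it can be cut along curves of $K$ into finitely many strips of these kinds. For strips below an element of $D$ we use the mirror definitions.

**Lemma 3.** *Let $\gamma_*\in D$ and let $\alpha>1$ be rational. For all small $c>0$ and large $C$, the strip $cx^\alpha\le y-\gamma_*\le Cx$ is good. So is its mirror image in $\gamma_*$.*

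**Proof.** We treat the upper side, and may assume of each strip examined that it is not idle.

*a) Monotone strips.* Let a field be regular on a strip. If $E\ge0$ and $\xi$ is a leaf, the strip is guarded with $\ell=\xi$. Suppose instead that $E<0$, that $\eta$ is a leaf, and that the leaves stay in the strip as $x\downarrow0$ and belong to $D$ exactly when $\eta$ does. Then the strip is either guarded with $\ell=\eta$ or a slope.

*b) Thin strips.* On $|y-\gamma|\le Cx^\beta$ with $\beta\ge N+1$, take $\Phi=P(x)(y-\gamma)$, where $P\in K$ is a subgradient of $L$ in $v$ along $\gamma$. Since $P'=O(1/x)$ and $L$ is Lipschitz, $L[\gamma]-C'x^N$ is a floor. Also $R_\Phi[\xi]=L[\gamma]+O(x^N)$. The strip is guarded with $\ell=\xi$.

*c) Bands.* Fix $\gamma$ and $w$. The band $z_1x^w\le y-\gamma\le z_2x^w$ is good by a) if $[z_1,z_2]$ avoids a finite set of *exceptional* values. These are the value at which the leaves cease to belong to $D$, and the limits of $(\theta-\gamma)/x^w$, where $\theta$ runs over the walls of a decomposition on whose open cells $h_{\gamma,w}$ is regular.

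*d) Corners.* Fix $\gamma$. A corner is a strip

$$Cx^{w+\varepsilon}\le\pm(y-\gamma)\le cx^w,$$

with $w\ge1$ and $\varepsilon>0$ rational, $c$ small and $C$ large. Of the fields $h_{\gamma,w}$ and $h_{\gamma,w+\varepsilon}$, let $h_0$ be the one tangent to $\xi$ and $h_1$ the one tangent to $\eta$. The quantities (7) carry the same indices.

Prepare $E_0,E_1$ in the variable $y-\gamma$, treating $w,\varepsilon$ as parameters. Take the cells compatible with the inequality

$$P_0-P_1\ge8x|E_0| \tag{9}$$

and such that the functions $P_i$ and $L(x,y,h_i)$ are analytic on them. Preparation in $x$ shows that the orders in $x$ of the walls and of the centres $\theta$ belong to a finite set independent of $w,\varepsilon$. Call its elements *critical*.

Suppose that $(w,w+\varepsilon)$ contains no critical number. For all small $c$ and large $C$, both fields are then regular on the corner, and (9) holds everywhere on it or nowhere. Moreover, $|E_0|$ is zero or within a factor $2$ of a monomial in $x$ and $|y-\gamma|$, whose second exponent is bounded independently of $w,\varepsilon$. We may also assume that the leaves of $h_0$ in the corner belong to $D$, as $\xi$ does, and that those of $h_1$ belong to $D$ exactly when $\eta$ does.

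Use the coordinate $\zeta=\big|\log\frac{y-\gamma}{\xi-\gamma}\big|$, which increases with $y$. The corner becomes $0\le\zeta\le\varepsilon\log(1/x)+\text{const}$, and the two fields become $\zeta'=0$ and $\zeta'=-\varepsilon/x$. If $E_0\ge0$ or $E_1<0$, the corner is good by a).

It remains to treat $E_0<0\le E_1$. In this case

$$m/2\le-\partial_\zeta S_0\le2m,\qquad m=m_0(x)e^{q\zeta},\quad m_0=\text{const}\cdot x^d,\quad |q|\le q_0,$$

with $q_0$ independent of $w,\varepsilon$. We require $\varepsilon\le e^{-q_0}/32$. Let $\ell$ be the leaf $\zeta=1$ and take $\Psi=\Phi_0$. Then $R_\Psi[\ell]$ is a floor between $\xi$ and $\ell$, and

$$R_\Psi[\ell]\le L[\xi]-\tfrac12e^{-q_0}m_0\le L[\xi]-16\varepsilon m_0. \tag{10}$$

The left side is bounded, by l'Hôpital's rule, because $\Psi(x,\ell(x))=O(x)$ is definable. Hence $d\ge0$. To show that the corner is guarded, we find a potential that vanishes on $\xi$ and has the right side of (10) as a floor.

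Put $\kappa=(P_0-P_1)|y-\gamma|\ge0$. As a function of $\zeta'$, the excess $R_{\Phi_0}-S_0$ is convex and nonnegative, and it has the subgradient $-\kappa$ at $-\varepsilon/x$. Consequently

$$R_{\Phi_0}[y]\ge S_0-t(\zeta'+\varepsilon/x)\quad(0\le t\le\kappa),\qquad S_1|_{\zeta=0}\ge L[\xi]-\kappa\varepsilon/x. \tag{11}$$

If (9) fails, then $\kappa\le16xm$. Since $S_1$ is nondecreasing in $\zeta$, the potential $\Phi_1$ has the required floor.

If (9) holds, then $\kappa\ge4xm$. Put $W=\int_0^\zeta m\,d\zeta$ and $\Phi=\Phi_0-4xW$. The derivative $\Phi_y$ lies between $P_1$ and $P_0$, so it is bounded. Using (11) with $t=4xm$, together with $S_0\ge L[\xi]-2W$ and $m=m_0+qW$, we get

$$R_\Phi[y]\ge S_0-4\varepsilon m+4(d+1)W\ge L[\xi]-4\varepsilon m_0+(2-4\varepsilon q_0)W\ge L[\xi]-4\varepsilon m_0.$$

Thus the corner is good in every case.

*e) Termination.* Call a pair $(\gamma,\beta)$ *resolved* if the strip $|y-\gamma|\le cx^\beta$ is good for all small $c$. By b), this holds when $\beta\ge N+1$.

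For $1\le\beta<N+1$ choose rationals $\beta=w_0<\dots<w_n=N+1$ that include the critical numbers in this range and are spaced as finely as d) requires. The strip splits into good corners, one thin strip, and bands of exponents $w_1,\dots,w_{n-1}$ that avoid $z=0$. By c), the pair $(\gamma,\beta)$ is resolved if $(\gamma+zx^{w_i},w_i)$ is resolved for every exceptional $z$ in these bands.

An unresolved pair would therefore generate a sequence of unresolved pairs $(\gamma_n,\alpha_n)$ as in Lemma 2. Apply that lemma with $k=2$. For some $n$, the function $L$ is analytic along $J_n$ and $\mathcal E$ has a constant sign there. On the strip $|y-\gamma_n|\le cx^{\alpha_n}$ use the field $h_{\xi,\alpha_n+1}$ if $\mathcal E\ge0$, and $h_{\eta,\alpha_n+1}$ otherwise. Along any curve of $K$ in the strip, the second jets of the leaves belong to $J_n$. By subanalytic choice, the field is regular on the strip. Its leaves stay in the strip, and for small $c$ they belong to $D$ exactly when the tangent boundary does. So a) applies, a contradiction.

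All pairs are thus resolved. The strip in the lemma splits in the same way into corners and bands with exponents in $[1,\alpha]$. It is good once $c$ and $C$ are not exceptional. ∎

**Lemma 4.** *Let $\Phi$ be a potential on a strip containing $\bar y$. Suppose that the top part of the strip, its bottom part, or both, are slopes $T_+,T_-$, on which $\Phi$ is given by (7) up to a function of $x$. Let $\sigma\in\mathcal K$, and suppose that $R_\Phi[\bar y]\ge\sigma$ almost everywhere outside the interiors of the slopes. Then $S(x,\bar y(x))\ge\sigma(x)$ whenever $\bar y(x)$ is interior to a slope. Consequently $R_\Phi[\bar y]\ge\sigma$ almost everywhere near $0$.*

**Proof.** Write $\tau(x)=S(x,\bar y(x))$ when $\bar y(x)$ is interior to a slope. Let $\Lambda_\pm$ be the set of $\mu\in\mathcal K$ such that, for arbitrarily small $x$, the point $\bar y(x)$ is interior to $T_\pm$ and $\tau(x)<\mu(x)$. These sets are closed upwards, so after relabelling $\Lambda_-\subset\Lambda_+$. Suppose, contrary to the claim, that $\sigma\in\Lambda_+$.

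Call the function $x\mapsto S(x,\ell(x))$ the *image* of a leaf $\ell$. No image from $T_\pm$ belongs to $\Lambda_\pm$, because the leaves lie beyond $\bar y$. The images from $T_\pm$ solve a definable analytic equation $\lambda'=\phi_\pm(x,\lambda)$ on the region between the outer and inner boundary values of $S$. We follow them in the direction of decreasing $x$.

If $\mu\in\Lambda_\pm$, an image from $T_\pm$ that is below $\mu$ stays below it. Indeed, if $\mu$ lies within that region, the direction in which it is crossed is constant near $0$. Were it not downward, some image would remain $\ge\mu$ and so belong to $\Lambda_\pm$.

Choose $\mu\in\Lambda_+$ not exceeding $\sigma$ or the inner boundary value of $S$ on $T_+$, as follows.

If $\Lambda_-\ne\Lambda_+$, take $\mu\notin\Lambda_-$.

If $\Lambda_-=\Lambda_+$, list $\sigma$, the four boundary values of $S$, and the walls of a decomposition for the sign of $\phi_+-\phi_-$. Let $\mu$ be the least of these germs in $\Lambda_+$, and $\nu$ the greatest outside it. Then $\tau\ge\nu$. Relabel so that between $\nu$ and $\mu$ the images from $T_-$ descend at least as fast as those from $T_+$. If the images from $T_-$ cross $\nu$ upwards, replace $\nu$ by one of them lying between $\nu$ and $\mu$.

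Take a small $x_0$ with $\bar y(x_0)$ interior to $T_+$ and $\tau(x_0)<\mu(x_0)$. Let $\lambda$ be the image of the leaf through this point, so that $\lambda<\mu$ on $(0,x_0]$. Near $0$ we have $\tau>\lambda$, since a slightly higher image is outside both $\Lambda_\pm$. Hence there is a least $x_1\in(0,x_0]$ at which $\tau$ is defined and $\tau\le\lambda$, and there $\tau=\lambda$.

Let $\ell$ be the leaf through $(x_1,\bar y(x_1))$ and $\lambda_1$ its image. If $\ell$ lies in $T_+$, then $\lambda_1=\lambda$. It can lie in $T_-$ only when $\Lambda_-=\Lambda_+$, and then comparison of the two equations gives $\lambda_1\le\max(\lambda,\nu)$.

In both cases $\lambda_1<\sigma$ and $\lambda_1\le\tau$ on $(0,x_1)$, and $\lambda_1<\tau$ near $0$ for the same reason as before. By (8), $\ell$ is strictly cheaper than $\bar y$ on $[0,x_1]$, a contradiction. ∎

**Proof of Theorem 2.** By cell decomposition, the symmetry $x\mapsto-x$ and compactness, it suffices to show that if $D\ne\emptyset$, then $\bar y$ coincides near $0$ with an element of $K$.

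*First case.* Suppose that for some $\gamma_*$ and $\alpha>1$ the curves $\gamma_*\pm x^\alpha$ belong to $D$, and $h_{\gamma_*,\alpha}$ is regular with $E\ne0$ between them. We shall contradict minimality. By symmetry let $E>0$, so that $E\ge x^r$ for some $r\ge0$. Fix $N>r+2\alpha$ and apply Lemma 3 with $c<1$ and with $C$ so large that $|\bar y-\gamma_*|<Cx$.

Call $T_0=\{0\le y-\gamma_*\le cx^\alpha\}$ the central strip. The strip $-cx^\alpha\le y-\gamma_*\le0$ is guarded, with $\ell$ its outer boundary. Discard the idle strips and glue the potentials of the rest into one potential $\Phi$. Only the outermost strip on each side can be a slope. Let $\sigma$ be the least of the floors of the guarded strips. Then $T_0$ has the floor $\sigma+cx^{r+\alpha}$, and Lemma 4 gives $R_\Phi[\bar y]\ge\sigma$.

Among the guarded strips with $\lambda-\sigma=O(x^N)$, choose one that has no other such strip between itself and $T_0$. Suppose it is above $T_0$; the other case is symmetric. Take its curve $\ell$, and replace $\Phi$ by $\Psi$ between its inner boundary and $\ell$. Put $s=R_\Psi[\ell]$, so that $s\le\sigma+O(x^N)$. The intermediate strips have $(\lambda-\sigma)/x^N\to+\infty$. Therefore, while $\bar y<\ell$,

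$$R_\Phi[\bar y]-s\ \ge\ \begin{cases}0&\text{above }T_0,\\ \tfrac c2x^{r+\alpha}&\text{in }T_0,\\ -C'x^N&\text{below }T_0.\end{cases}$$

Both $\ell$ and $\gamma_*$ belong to $D$. So there are intervals $(x_1,x_2)$, arbitrarily near $0$, on which $\bar y<\ell$ and $\bar y$ meets $\gamma_*$, with $\bar y=\ell$ at both ends. Let $t$ be the greatest point of such an interval at which $\bar y=\gamma_*$. On $[t,x_2]$ the curve does not go below $T_0$. Being Lipschitz, it spends a time at least $\text{const}\cdot t^\alpha$ in $T_0$. Hence

$$\int_{x_1}^{x_2}(L[\bar y]-L[\ell])\,dx\ge c't^{r+2\alpha}-C't^{N+1}>0$$

for small $t$, a contradiction.

*Second case.* Suppose that no such band exists, and fix $\gamma_*\in D$. Let $C$ exceed the Lipschitz constant of $\bar y$. Decompose $\{|y|<Cx,\ |v|<2C\}$ into cells, with $\gamma_*$ among the walls in the $(x,y)$-plane. Require that on each open cell $L$ be analytic and that $L_{vv}$ and $L_y-L_{vx}-vL_{vy}$ have constant signs. Call an open cell *neutral* if both vanish. On such a cell $L=Q(x,y)+P(x,y)v$, and the form $Q\,dx+P\,dy$ is closed and bounded. By convexity $L\ge Q+Pv$ for all $v$.

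Call $\gamma\in D$ *generic* if it lies strictly between two elements of $D$ and its first jet lies in an open cell. Then the curves $\gamma+zx^w$ with $|z|\le1$ are also generic for large $w$. Every generic curve satisfies $\mathcal E=0$, since otherwise a thin band around it would put us in the first case. Differentiation in $z$ gives, along $\gamma$,

$$x^2\mathcal E_y+wx\,\mathcal E_{y'}-w(w-1)L_{vv}=0$$

for all large $w$. Hence $L_{vv}=0$, and the jet of a generic curve lies in a neutral cell.

For any $\gamma\in D$ and large $w$, the jets of $\gamma\pm x^w$ lie in open cells. Indeed, let $v=\theta(x,y)$ be a wall. By preparation, $|\theta(x,\gamma\pm t)-\gamma'|$ is zero or within a factor $2$ of a fixed monomial for $0<t\le x^{w_0}$. At $t=x^w$ it cannot equal $wx^{w-1}$ once $w$ is large.

The walls in the plane cut the sector $|y|\le Cx$ into strips. Keep those whose interior contains an element of $D$. Each kept strip contains generic curves. On it, let $\Phi$ be the maximum of the primitives, vanishing at the origin, of the forms of the neutral cells over the strip. Then $R_\Phi\ge0$, and for every generic $\gamma$ in the strip

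$$\Phi(x,\gamma(x))=\int_0^xL[\gamma]\,dt. \tag{12}$$

Formula (12) also holds for a boundary $\xi\in D$ of the strip. Approximation by generic curves $\xi\pm x^w$ gives it up to $O(x^w)$ for every $w$. Both sides lie in $K$, since the trace of each primitive is the integral of the bounded germ $\lim_{t\downarrow0}(Q+P\xi')(x,\xi\pm t)\in K$. So they are equal.

These potentials therefore agree on the common walls, and give a potential on the union of the kept strips. If $D=\{\gamma_*\}$, take for this union the single curve $\gamma_*$, with $\Phi$ defined by (12).

If the top boundary $\xi$ of the union belongs to $D$, it is the greatest element of $D$. In that event attach the strip $0\le y-\xi\le x^w$ with the field $h_{\xi,w}$, and glue on its potential. When $w$ exceeds all critical numbers of $\xi$, the field is regular for $0<y-\xi\le x^w$. On compact intervals of $x>0$, the integral of $S$ along $\xi+cx^w$ tends to $\int R_\Phi[\xi]\,dx=0$ as $c\downarrow0$. Since $S$ is definable and monotone in $y$, it tends to $0$ at $\xi$. So inside the attached strip either $S>0$, or $S\equiv0$, or $S<0$ and the strip is a slope. Treat the bottom boundary likewise.

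The resulting region contains $\bar y$, and Lemma 4 with $\sigma=0$ gives $R_\Phi[\bar y]\ge0$. If a curve $\ell\in K$ with $R_\Phi[\ell]=0$ meets $\bar y$ at a small $x_1$, then $\ell$ is a minimizer on $[0,x_1]$. Since $\bar y$ is the upper minimizer, $\bar y\ge\ell$ there.

If $D$ had more than one element, this would apply to a generic $\ell$, and $\bar y$ could not meet the elements of $D$ below $\ell$. Hence $D=\{\gamma_*\}$, $\bar y\ge\gamma_*$, and $R_\Phi[\bar y]=0$ almost everywhere.

Suppose that $\bar y>\gamma_*$ at arbitrarily small points. Lemma 4 excludes $S<0$ on the upper attached strip, and (8) excludes $S>0$. So $S\equiv0$ there, and the leaf $\ell$ through such a point has $R_\Phi[\ell]=0$. Then $\bar y\ge\ell>\gamma_*$ near $0$, contrary to $\gamma_*\in D$. Therefore $\bar y=\gamma_*$ near $0$. ∎

**Proof of Theorem 1.** If $y_-(b)<b_1<y_+(b)$, Lemma 1 gives (5) and shows that Theorem 2 applies to $\bar y$.

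If $b_1=y_+(b)$, then $y_+$ is the only admissible curve. The conclusion of Theorem 2 holds for it directly. For a subanalytic germ $\gamma$, the sign of $g_+(x,\gamma)-\gamma'$ is constant, so $y_+$ either coincides with $\gamma$ or meets it at most once. Choose a subanalytic $p(x,y)$ minimizing $F$ among the maximizers of $g$. A cell decomposition for $p$ divides $y_+$ into finitely many classical arcs. Near the end of an arc, each coordinate of the control stays on one side of any given constant, so it has a limit. Thus $y_+$ gives an element of $U^p$, and (5) follows. The case $b_1=y_-(b)$ is the same.

Now let $y_-(b)<b_1<y_+(b)$. By compactness it suffices to describe $\bar y$ on a small one-sided open neighbourhood of each point. We shrink this neighbourhood freely.

*Suppose that $\bar y$ is subanalytic there.* Put $f(x,y,v)=\min\{F:g=v\}$, with $\min\emptyset=+\infty$. Either $f=\bar F$ all along the arc, or $f>\bar F$ all along it. In the first event, subanalytic choice makes the arc classical. In the second, it gives $p_1,p_2$ and their weights, and $g_-<\bar y'<g_+$.

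Where $g_-<v<g_+$, the function $\bar F$ is locally Lipschitz and $f$ is lower semicontinuous. So in the second event $f>\bar F$ on a neighbourhood of the jet of $\bar y$. There $\bar F=Q(x,y)+P(x,y)v$, with $Q,P$ locally Lipschitz and subanalytic. On each side of the arc, close to it, we may assume that they are analytic and that $Q_y-P_x$ has a constant sign. Hence $\Phi$ is $C^1$, and $\min_pS=Q-\Phi_x$ is monotone in $y$ on each side.

If this function decreased away from the arc on one side, a $C^1$-small displacement of $\bar y$ to that side would lower $\bar I$. So it has a local minimum on the arc. There the minimum in $p$ is attained at $p_1$ and $p_2$. This is (6).

*Suppose that $\bar y$ is not subanalytic on any such neighbourhood.* By Theorem 2, its graph eventually lies in an open cell of any given decomposition of the plane. The maximum principle for generalized controls ($^4$) gives a Lipschitz function $\psi$ with

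$$\psi'=\int(F_y-\psi g_y)\,d\mu_x,$$

where the optimal $\mu_x$ is concentrated on the maximizers of $\psi g-F$. The multiplier of the cost is nonzero, since otherwise $\bar y=y_\pm$.

Let $p^\pm(x,y,\psi)$ be subanalytic choices of maximizers with the greatest and the least $g$. Decompose $(x,y,\psi)$-space into cells on which $H$ and $p^\pm$ are analytic and $g(p^+)-g(p^-)$ has a constant sign. Let $\psi=P(x,y)$ be a wall over the open cell containing $\bar y$, and put $\pi=\psi-P(x,\bar y)$.

For each maximizer $p$, the function $y\mapsto(P+\pi)g-F$ touches the differentiable function $y\mapsto H(x,y,P+\pi)$ from below at $\bar y$. Equating derivatives and averaging over $\mu_x$ gives, for small $|\pi|$,

$$\pi'=-P_x-\partial_y\big[H(x,y,P(x,y)+\pi)\big]=E(x,\bar y)+O(|\pi|), \tag{13}$$

where $E=-P_x-\partial_y[H(x,y,P(x,y))]$.

The remainder in (13) is locally uniform after a refinement of the plane cells. Indeed, the quotient $\Delta=[H(x,y,P+\pi)-H(x,y,P)]/\pi$ is bounded. Prepare $\Delta_y$ in the variable $\pi$. If it behaved like a negative power of $|\pi|$ over an open cell, integration in $y$ would make $\Delta$ unbounded.

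We may assume that $E$ has a constant sign. If $E\ne0$, then by (13) $\pi$ has at most one zero. If $E=0$, Gronwall's inequality shows that $\pi$ vanishes identically or nowhere. So $(x,\bar y,\psi)$ eventually lies in a single cell.

If this cell is open, then $\bar y'=H_\psi$ and $\psi'=-H_y$. The arc is classical, with the analytic control $p^+$.

If the cell is a wall, then $E=0$, so the form $P\,dy-H(x,y,P)\,dx$ is closed. Put $v^\pm(x,y)=g(p^\pm)$ on the wall. Then $v^-\le\bar y'\le v^+$, and $\bar F=Pv-H$ for all $v\in[v^-,v^+]$. If $v^-=v^+$, the arc is classical. Otherwise, on a short interval all curves with slopes in this range and the same ends have equal cost. The highest of them follows $v^+$ and then $v^-$, and the upper minimal must coincide with it. So $\bar y$ switches at most once, and is eventually a classical arc with control $p^+$ or $p^-$.

The decomposition can be made compatible with any given subanalytic set. Hence each coordinate of the control eventually stays on one side of any given constant, and so has a limit. ∎

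Theorem 1 shows that, for analytic data, the two kinds of arc considered in ($^1$) are always enough, and that finitely many of them are needed. The pointwise condition holds in the form (6), which is local in $y$. If the sets $\{(g,z):p\in\Omega,\ z\ge F\}$ are convex, then $f=\bar F$ and every arc in the proof is classical. The infimum is then attained in $U^p$ itself, however degenerate the Legendre condition may be.

Analyticity cannot be weakened to $C^\infty$. On $[0,1]$ take zero boundary values and

$$g=p,\qquad |p|\le1,\qquad F=y^2-p^2e^{-1/x}\sin(1/x).$$

The only minimal is $y=0$, and it must slide exactly where $\sin(1/x)>0$. Nor can a second state variable be admitted: Fuller's polynomial problem ($^{14}$) has an optimal control with infinitely many switchings.

The conclusion also holds for the lower minimal, by symmetry. It need not hold for every minimal, as $F\equiv0$, $g=p$ shows. The proof gives no bound on the number of arcs that is uniform in the endpoints.

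**CITED LITERATURE**

1. V. F. Krotov, On the absolute minimum of functionals on a set of functions with bounded derivative, *DAN* (1961).
2. V. F. Krotov, *Global Methods in Optimal Control Theory*, Marcel Dekker, 1996.
3. R. Vinter, *SIAM J. Control Optim.*, **31**, 518 (1993).
4. R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum, 1978.
5. H. J. Sussmann, *SIAM J. Control Optim.*, **25**, 868 (1987).
6. B. Piccoli, *Rend. Sem. Mat. Univ. Padova*, **95**, 59 (1996).
7. F. Boarotto, M. Sigalotti, *Ann. Inst. H. Poincaré, Anal. Non Linéaire*, **36**, 327 (2019).
8. A. A. Agrachev, Some open problems, arXiv:1304.2590 (2013).
9. A. Miele, Extremization of linear integrals by Green's theorem, in *Optimization Techniques* (G. Leitmann, ed.), Academic Press, 1962.
10. L. van den Dries, C. Miller, *Duke Math. J.*, **84**, 497 (1996).
11. J.-M. Lion, J.-P. Rolin, *Ann. Inst. Fourier*, **47**, No. 3, 859 (1997).
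12. J.-M. Lion, J.-P. Rolin, *Ann. Inst. Fourier*, **48**, No. 3, 755 (1998).
13. D. Yu. Grigoriev, M. F. Singer, *Trans. Amer. Math. Soc.*, **327**, 329 (1991).
14. A. T. Fuller, Relay control systems optimized for various performance criteria, *Proc. 1st IFAC Congress (Moscow, 1960)*, Butterworths, 1961.
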